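# STEGALL'S VARIATIONAL PRINCIPLE FOR CALM BOLZA PROBLEMS IN $W^{1,1}$: A SHARP GROWTH CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stegall's variational principle fails in $W^{1,1}$. We ask when it nevertheless holds for a generalized Bolza functional, with neither convexity nor superlinear growth. The Lagrangian is assumed measurable in time and epi-Lipschitzian, and the linearly perturbed problems are assumed calm. Let $\rho(r)$ bound from below the distance between a slope attained at speed $r$ and the complement of the domain of the Hamiltonian. For arcs in $\mathbf R^n$, we prove that a generic linear perturbation produces a strong minimum if $\int^\infty\rho^{(n+1)/2}=\infty$. For every continuous nonincreasing $\rho>0$ for which this integral converges, we give a counterexample. If time enters only through a potential, it suffices that the domain of the Hamiltonian be open. Calmness cannot be omitted from either positive result.

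*Key words and phrases.* Bolza problem, calmness, variational principle, linear growth, maximum condition.

## 1. Introduction

The generalized Bolza problem (GBP) asks for the minimum of
$$B(x)=\ell(x(a),x(b))+\int_a^bL(t,x(t),\dot x(t))\,dt$$
over the space $W^{1,1}$ of absolutely continuous arcs $x:[a,b]\to\mathbf R^n$. Constraints are encoded by infinite values of $\ell$ and $L$. The Hamiltonian is
$$H(t,x,p)=\sup_v\{\langle p,v\rangle-L(t,x,v)\}.$$

Stegall's principle [18] says that a proper, coercive, lower semicontinuous function, bounded below on a space with the Radon–Nikodym property, has a strong minimum after a generic small linear perturbation. The principle characterizes these spaces (see [16]). Clarke [7] used it to obtain Hamiltonian conditions for nonconvex differential inclusions. Jourani [15] points out that this argument needs bounded velocities in order to work in $W^{1,2}$, because $W^{1,1}$ lacks the Radon–Nikodym property. He then treats calm problems with epi-Lipschitzian Lagrangians by a different method.

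That obstruction concerns the space and all functions on it. It leaves open the following question: *does Stegall's principle hold in $W^{1,1}$ for the calm, epi-Lipschitzian Bolza functionals of [15]?*

Under superlinear growth, minimizing sequences are weakly relatively compact and the usual theory applies. The difficulty is linear growth, where the velocities may concentrate. Earlier generic existence theorems use the geometry of the space, as in Ekeland–Lebourg [10], or allow nonlinear perturbations of the integrand, as in Ioffe–Zaslavski [14] and Zaslavski [20]. Existence under slow growth was proved by Clarke [6], Cellina–Treu–Zagatti [4] and Crasta–Malusa [8]. These results require convexity in the velocity or a special dependence on the state, together with restrictions on the dependence on time which a bounded measurable tilt destroys. Ioffe [12] treats noncoercive integrands independent of the state. We know of no linear perturbation principle for nonconvex Bolza functionals of linear growth.

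The answer depends on the dimension. Suppose that, locally in $(x,p)$, the maximum condition
$$\langle p,v\rangle-L(t,x,v)=H(t,x,p)\tag{1.1}$$
keeps $p$ at a distance of order at least $\rho(|v|)$ from the complement of $\operatorname{dom}H(t,x,\cdot)$. Here $\rho$ is positive, continuous and nonincreasing. We show that the principle holds for all such epi-Lipschitzian problems, on every open set of perturbations for which they are calm, if and only if
$$\int_0^\infty\rho(r)^{(n+1)/2}\,dr=\infty.\tag{1.2}$$
For Lagrangians behaving like $\|v\|_t-c\|v\|_t^\alpha$, with measurably varying norms and $0<\alpha<1$, this means $\alpha\ge(n-1)/(n+1)$.

The proof attaches approximate adjoint arcs to almost minimizers. A covering argument shows that, at almost every time, their limits all stay uniformly inside the domain of $H$. This confines concentration to a small set of times, where a linear perturbation removes it. Section 5 shows that no rate is needed when time enters only through a potential. Section 6 contains the counterexamples.

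## 2. Notations and preliminaries

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\mathbf B$ for the closed Euclidean unit ball. The norm of $X=W^{1,1}$ is $\|x\|=|x(a)|+\int|\dot x|$. An element $\zeta=(\eta,\xi)$ of $X^*=\mathbf R^n\times L^\infty$ acts by
$$\langle\zeta,x\rangle=\langle\eta,x(a)\rangle+\int_a^b\langle\xi,\dot x\rangle\,dt .$$
We set
$$B_\zeta=B-\langle\zeta,\cdot\rangle,\qquad M(\zeta,\varepsilon)=\{x:B_\zeta(x)\le\inf B_\zeta+\varepsilon\}.$$
A minimum is *strong* if every minimizing sequence converges in norm to the minimizer.

We use three classical results.

**Theorem 2.1** (Filippov; see [19, Theorem 2.4.3]). *Let $F(t,x)$ be measurable, with nonempty closed values, and $k(t)$-Lipschitzian in $x$ on $y(t)+r\mathbf B$, where $y$ is an arc and $k$ is summable. If*
$$\delta:=e^{\int k}\int\operatorname{dist}(\dot y,F(t,y))\,dt\le r,$$
*then $F$ has a trajectory $x$ with $x(a)=y(a)$ and $\|x-y\|\le\delta$.*

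**Theorem 2.2** ([17, Theorem 14.60]). *For a normal integrand $f$, one has $\inf_{v\in L^1}\int f(t,v(t))\,dt=\int\inf_vf(t,v)\,dt$, provided the left side is less than $+\infty$.*

**Theorem 2.3** (Brøndsted–Rockafellar [1]). *Let $f$ be proper, convex and lower semicontinuous (l.s.c.) on a Banach space. The functionals $\zeta$ for which $f-\zeta$ attains its infimum are norm dense among those for which it is bounded below.*

## 3. Stegall's principle for the problem (GBP)

**(H) BASIC HYPOTHESES.** The functions $\ell$ and $L$ take values in $\mathbf R\cup\{+\infty\}$. The functions $\ell$ and $L(t,\cdot,\cdot)$ are l.s.c., and $L$ is Lebesgue$\,\otimes\,$Borel measurable. For each $R$ there are a summable $k_R\ge0$ and a constant $C_R$ such that, for almost all $t$ and all $x,x'\in R\mathbf B$, $v\in\mathbf R^n$,
$$L(t,x,v)\ge-k_R(t)-C_R|v|,$$
$$\operatorname{epi}L(t,x,\cdot)\subset\operatorname{epi}L(t,x',\cdot)+k_R(t)|x-x'|\mathbf B.\tag{3.1}$$
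Finally, $B\not\equiv+\infty$.

Condition (3.1) is the epi-Lipschitz property of [5] and [15], imposed on bounded sets of states. By Fatou's lemma, $B$ is l.s.c. on $X$. Moreover $H>-\infty$, and
$$H(t,x,p)\le H(t,x',p)+k_R(t)(1+|p|)|x-x'|\qquad(x,x'\in R\mathbf B).\tag{3.2}$$
Hence $H(t,\cdot,\cdot)$ is l.s.c., and the convex set $D(t)=\operatorname{dom}H(t,x,\cdot)$ does not depend on $x$. Put
$$d(t,p)=\operatorname{dist}(p,\mathbf R^n\setminus D(t))\in[0,\infty].$$
This function is measurable in $t$ and continuous in $p$.

Since no minimizer is given in advance, we use the global form of Clarke's calmness [5].

**Definition 3.1.** Let
$$\varphi_\zeta(s)=\inf_x\Big\{\ell(x(a),x(b)+s)+\int_a^bL(t,x,\dot x)\,dt-\langle\zeta,x\rangle\Big\}.$$
The problem is *calm on* an open set $\Omega\subset X^*$ if, for every $\zeta\in\Omega$, the value $\varphi_\zeta(0)$ is finite and
$$\liminf_{s\to0}\frac{\varphi_\zeta(s)-\varphi_\zeta(0)}{|s|}>-\infty .$$

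When the values are finite, calmness is automatic in two cases. The first is $\ell(x_0,x_1)=\ell_0(x_0)+\ell_1(x_0,x_1)$ with $\ell_1$ Lipschitzian. The second is that of arbitrary $\ell$, with $L$ Lipschitzian in $(x,v)$ uniformly in $t$: add $s(t-a)/(b-a)$ to a competitor for $\varphi_\zeta(s)$.

Throughout, $\rho:[0,\infty)\to(0,\infty)$ is continuous and nonincreasing.

**Definition 3.2.** The Lagrangian satisfies $(G_\rho)$ if, for each $R$, there is a measurable $c_R>0$ such that, for almost all $t$, relation (1.1) with $x,p\in R\mathbf B$ implies
$$d(t,p)\ge c_R(t)\rho(|v|).$$

This is automatic when $H$ is finite everywhere. For $L=|v|-\theta(|v|)$, with $\theta$ smooth, increasing, concave and sublinear, one may take $\rho=\theta'$.

**Theorem 3.3.** *Assume (H), and let the problem be calm on an open set $\Omega\subset X^*$. Suppose that $(G_\rho)$ holds for some $\rho$ satisfying (1.2). Then $B_\zeta$ has a strong minimum in $W^{1,1}$ for every $\zeta$ in a dense $G_\delta$ subset of $\Omega$.*

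**Theorem 3.4.** *Let $n\ge1$ and $\int_0^\infty\rho^{(n+1)/2}<\infty$. There is a problem in $\mathbf R^n$ satisfying (H) and $(G_\rho)$, and calm on an open ball $\Omega$ about $0$, such that $B_\zeta$ has no minimizer for any $\zeta\in\Omega$. Its Lagrangian is convex in $v$ and Lipschitzian in $(x,v)$ uniformly in $t$.*

### Reduction of the problem

Here we use only that $B$ is l.s.c. and that $B^*(\zeta)=-\inf B_\zeta$ is finite on $\Omega$. Being convex and l.s.c., $B^*$ is continuous there. For $x\in M(\zeta,1)$ we have
$$\langle\zeta'-\zeta,x\rangle\le B^*(\zeta')-B^*(\zeta)+1,$$
so the sets $M(\zeta,1)$ are bounded, locally uniformly in $\zeta$. Consequently $M(\zeta',\varepsilon/2)\subset M(\zeta,\varepsilon)$ when $0<\varepsilon\le1$ and $\zeta'$ is near $\zeta$. For each $S\subset X$, the set
$$O(S)=\{\zeta\in\Omega:M(\zeta,\varepsilon)\subset S\text{ for some }\varepsilon>0\}$$
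is therefore open. Clearly $O(S)\cap O(S')=O(S\cap S')$.

Adding the defining inequalities gives
$$\langle\zeta'-\zeta,y-x\rangle\ge-\varepsilon-\varepsilon'\qquad\big(x\in M(\zeta,\varepsilon),\ y\in M(\zeta',\varepsilon')\big).\tag{3.3}$$
The closed convex hull $\overline B$ of $B$ has the same conjugate as $B$. Thus (3.3) also holds, with $\varepsilon=0$, when $x$ minimizes $\overline B-\zeta$.

Call $\zeta$ *localizing* if, for every $\delta>0$, there are a set $E$ with $|E|\le\delta$ and a constant $K>0$ such that every minimizing sequence $(x_j)$ of $B_\zeta$ satisfies
$$\int_{[a,b]\setminus E}(|\dot x_j|-K)_+\,dt\to0.\tag{3.4}$$
It matters that $E$ does not depend on the sequence.

**Proposition 3.5.** *If every point of a dense open subset of $\Omega$ is localizing, then the conclusion of Theorem 3.3 holds.*

*Proof.* **Step 1: removal of concentration.** Let
$$S(\delta,\gamma)=\Big\{x:\int_A|\dot x|\le\gamma\text{ whenever }|A|\le\delta\Big\}.$$
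Let $U$ be a nonempty open set of localizing points. Let $\gamma_0<\infty$ be the infimum of the $\gamma>0$ such that $U$ meets $O(S(\delta,\gamma))$ for some $\delta>0$. We claim that $\gamma_0=0$.

Otherwise put $\varepsilon=\gamma_0/9$, and choose $\delta>0$ and
$$\zeta_1\in U_1:=U\cap O(S(2\delta,\gamma_0+\varepsilon)).$$
By the definition of $\gamma_0$, there are $x_j\in M(\zeta_1,1/j)$ and sets $A_j$ of arbitrarily small measure with $\int_{A_j}|\dot x_j|>\gamma_0-\varepsilon$. Choose them successively, so that $\sum|A_j|\le\delta$ and each inequality survives the removal of $\bigcup_{i>j}A_i$ from $A_j$. We may thus take the $A_j$ disjoint.

Let $A=\bigcup A_j$. Put $w=\dot x_j/|\dot x_j|$ on $A_j\cap\{\dot x_j\ne0\}$ and $w=0$ elsewhere. For large $j$ we have $\int_A|\dot x_j|\le\gamma_0+\varepsilon$, and hence $\int\langle w,\dot x_j\rangle\ge\gamma_0-3\varepsilon$. By (3.3), the open set
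$$U_2=U_1\cap O\Big(\Big\{x:\int\langle w,\dot x\rangle\ge\gamma_0-4\varepsilon\Big\}\Big)$$
contains $\zeta_1+s(0,w)$ for small $s>0$.

Theorem 2.3 gives $\zeta_2\in U_2$ such that $\overline B-\zeta_2$ has a minimizer $\bar x\in X$. Take $E$ and $K$ as in (3.4) for $\zeta_2$, with $|E|\le\delta$ and $\int_E|\dot{\bar x}|<\varepsilon$. For small $s>0$, the point $\zeta_3=\zeta_2-s(0,w1_E)$ lies in $U_2$. By openness and (3.3), all $x\in M(\zeta_3,\varepsilon')$ satisfy, when $\varepsilon'$ is small,
$$\int_{A\cup E}|\dot x|\le\gamma_0+\varepsilon,\qquad\int\langle w,\dot x\rangle\ge\gamma_0-4\varepsilon,$$
$$\int_E\langle w,\dot x\rangle\le\varepsilon,\qquad\int_{[a,b]\setminus E}(|\dot x|-K)_+\le\varepsilon .$$
The second and third inequalities give $\int_{A\setminus E}|\dot x|\ge\gamma_0-5\varepsilon$. The first then gives $\int_E|\dot x|\le6\varepsilon$. With the fourth, we obtain $\zeta_3\in O(S(\varepsilon/K,8\varepsilon))$. This contradicts $8\varepsilon<\gamma_0$.

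Therefore $\bigcap_m\bigcup_\delta O(S(\delta,1/m))$ is a dense $G_\delta$ in $\Omega$. At its points, minimizing sequences are weakly relatively compact by the Dunford–Pettis theorem.

**Step 2: norm convergence.** This is a standard slicing argument; compare [11]. Let $(C_i)$ list the closed balls with positive rational radii $r_i$ and centres $y_i$ in a countable dense subset of $X$. Let $C_i'$ be the concentric ball of radius $2r_i$. Let $O_i$ be the union of $O(C_i')$ and of all $O(S)$, where $S$ is a closed half-space disjoint from $C_i$.

The open set $O_i$ is dense in $\Omega$. Indeed, let $\zeta\in\Omega\setminus O(C_i')$ and let $s>0$ be small. Choose $x\in M(\zeta,sr_i/4)\setminus C_i'$ and a unit $w\in X^*$ with $\langle w,x-y_i\rangle>2r_i$. By (3.3), $\langle w,y-y_i\rangle\ge3r_i/2$ on $M(\zeta+sw,sr_i/4)$. So $\zeta+sw\in O_i$.

Let $\zeta$ belong to every $O_i$ and to the $G_\delta$ of Step 1. A weak cluster point of a minimizing sequence lies in balls $C_i$ of arbitrarily small radius. For these $i$, we must have $\zeta\in O(C_i')$. The closed nested sets $M(\zeta,\varepsilon)$ thus have diameters tending to zero. Their common point is a strong minimizer. □

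## 4. Proof of Theorem 3.3

We first establish a maximum condition for almost minimizers, in which the error does not grow with the competing velocity. The convexifying effect of integration is used as in Ioffe–Rockafellar [13]. Lemmas 4.1 and 4.2 need only (H) and calmness.

For fixed $s$, the function $\zeta\mapsto\varphi_\zeta(s)$ is upper semicontinuous, and $\varphi_\zeta(0)$ is continuous on $\Omega$. Hence the sets
$$\Omega_m=\{\zeta\in\Omega:\varphi_\zeta(s)\ge\varphi_\zeta(0)-m|s|\text{ for }|s|\le1/m\},\qquad m\ge1,$$
are relatively closed. They cover $\Omega$, so $\Omega_0=\bigcup_m\operatorname{int}\Omega_m$ is open and dense in $\Omega$.

**Lemma 4.1.** *Each point of $\Omega_0$ has an open neighbourhood $U$, a constant $R$ and a summable $\kappa\ge0$ with the following property. If $\zeta=(\eta,\xi)\in U$, $0<\varepsilon\le1$ and $x\in M(\zeta,\varepsilon)$, then $\|x\|\le R$, and there is a measurable $p:[a,b]\to R\mathbf B$ with*
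$$|p(t)-p(s)|\le\int_s^t\kappa+R\varepsilon\quad(s<t),\qquad\int_a^b\Delta\,dt\le\varepsilon,$$
*where*
$$\Delta=L(t,x,\dot x)+H(t,x,p+\xi)-\langle p+\xi,\dot x\rangle\ge0 .$$

*Proof.* Choose $U\subset\Omega_m$ and a number $R_0$ which bounds $\|\zeta\|$ and $M(\zeta,1)$ for $\zeta\in U$. Put $k=k_{R_0+1}$, $K=e^{\int k}$ and $\tilde L=L-\langle\xi,v\rangle$. For $v\in L^1$ with $L(\cdot,x,v)$ summable, set
$$u_v(t)=\int_a^t(v-\dot x),\qquad I(v)=\int_a^b[\tilde L(t,x,v)-\tilde L(t,x,\dot x)]\,dt .$$

By (3.1), the arc $\big(x+u_v,\int_a^\cdot L(t,x,v)\big)$ satisfies the inclusion $(\dot y,\dot r)\in\operatorname{epi}L(t,y,\cdot)$ up to an error $k|u_v|$. If $\|u_v\|_\infty$ is small, Theorem 2.1 gives an arc $y$ with $y(a)=x(a)$ and
$$|y(b)-x(b)|\le|u_v(b)|+K\int k|u_v|,$$
$$\int\tilde L(t,y,\dot y)\le\int\tilde L(t,x,v)+(1+R_0)K\int k|u_v| .$$
Use $y$ as a competitor for $\varphi_\zeta(x(b)-y(b))$. For some $\delta>0$ depending only on $U$, we obtain
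$$I(v)+\mathcal N(u_v)\ge-\varepsilon\qquad\text{if }\|u_v\|_\infty<\delta,\tag{4.1}$$
where $\mathcal N(u)=m|u(b)|+\int\kappa|u|$ and $\kappa=(1+R_0+m)Kk$.

Let $Z$ be the closure of the set of pairs $(u_v,I(v))$ in $C([a,b],\mathbf R^n)\times\mathbf R$. It contains the origin. It is convex, as one sees from the velocities $\chi_jv+(1-\chi_j)v'$, where the characteristic functions $\chi_j$ converge weakly* to a constant. Scaling towards the origin in (4.1) yields
$$r+\mathcal N(u)+(\varepsilon/\delta)\|u\|_\infty\ge-\varepsilon\qquad((u,r)\in Z).$$
By the Hahn–Banach theorem, there is a vector measure $\nu$, dominated as a functional by $\mathcal N+(\varepsilon/\delta)\|\cdot\|_\infty$, such that $r+\int u\,d\nu\ge-\varepsilon$ on $Z$.

Put $p(t)=-\nu([t,b])$. The domination gives
$$|p|\le m+\int\kappa+1/\delta,\qquad|p(t)-p(s)|\le\int_s^t\kappa+\varepsilon/\delta .$$
Fubini's theorem gives $I(v)-\int\langle p,v-\dot x\rangle\ge-\varepsilon$ for all $v$. By Theorem 2.2, this says that $\int\Delta\le\varepsilon$. It remains to take $R$ large. □

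We record a consequence. If $|H(t,x(t),\cdot)|\le N$ on $p(t)+\xi(t)+N^{-1}\mathbf B$, then
$$|\dot x(t)|\le2N^2+N\Delta(t).\tag{4.2}$$
This follows from $L(t,x,\dot x)\ge\langle p',\dot x\rangle-H(t,x,p')$ with $p'=p+\xi+\dot x/(N|\dot x|)$.

Let $\tau(t)=\int_a^t\kappa$. Let $\mathcal P$ be the set of $p:[a,b]\to R\mathbf B$ such that $|p(t)-p(s)|\le|\tau(t)-\tau(s)|$ for all $s,t$. It is compact in the uniform norm.

**Lemma 4.2.** *Let $\zeta_j\to\zeta=(\eta,\xi)$ in $U$, $\varepsilon_j\to0$ and $x_j\in M(\zeta_j,\varepsilon_j)$. Let $p_j$ be given by Lemma 4.1. A subsequence of $(p_j)$ converges uniformly to some $p\in\mathcal P$ with the following property. There are $x:[a,b]\to R\mathbf B$ of bounded variation and $\lambda\ge0$ with $\int\lambda\le R$ such that, for almost all $t$, the supremum defining $H(t,x(t),p(t)+\xi(t))$ is attained at a velocity of norm $\lambda(t)$.*

*Proof.* The $p_j$ are bounded and asymptotically equicontinuous. By the theorems of Arzelà–Ascoli and Helly, we may assume that $p_j\to p$ uniformly and $x_j\to x$ pointwise. We may also assume that $\Delta_j\to0$ almost everywhere.

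Put $\lambda=\liminf|\dot x_j|$. Then $\int\lambda\le R$ by Fatou's lemma. For almost every $t$, the sequence $\dot x_j(t)$ has a cluster point $v$ of norm $\lambda(t)$. Lower semicontinuity of $L$ and $H$ gives
$$L(t,x,v)+H(t,x,p+\xi)\le\langle p+\xi,v\rangle,$$
and the reverse inequality always holds. □

The next lemma is the only place where (1.2) is used. The device of covering a parallel surface of a convex set comes from the approximation theorems of Dudley [9] and Bronshtein–Ivanov [2].

**Lemma 4.3.** *Assume (1.2). Let $D(t)\subset\mathbf R^n$ be any convex sets for which $d(t,p)=\operatorname{dist}(p,\mathbf R^n\setminus D(t))$ is measurable in $t$, and let $c>0$ be measurable. Put*
$$G(t,p)=|\{r\ge0:c(t)\rho(r)>d(t,p)\}|,\qquad\mathcal A=\Big\{p\in\mathcal P:\int G(t,p(t))\,dt\le R\Big\}.$$
*Then $\mathcal A$ is compact, and $\inf_{p\in\mathcal A}d(t,p(t))>0$ for almost all $t$.*

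*Proof.* The function $G$ is jointly measurable and l.s.c. in $p$. So $\mathcal A$ is compact by Fatou's lemma, and we may assume it nonempty. Since $G=\infty$ where $d=0$, each $p\in\mathcal A$ satisfies $p(t)\in\operatorname{int}D(t)$ almost everywhere. By separability, outside one null set we have $p(t)\in\overline{D(t)}$ for all $p\in\mathcal A$.

Suppose that the infimum vanishes on a set $T$ of positive measure. We may assume that $T$ avoids this null set and that $c\ge c_0>0$ on $T$. By measurable selection, choose for $t\in T$ an arc $p^t\in\mathcal A$ and a unit vector $e(t)$ such that $q(t):=p^t(t)$ is a boundary point of $D(t)$ with outer normal $e(t)$. Set
$$\gamma(s,t)=\langle e(s),q(s)-q(t)\rangle .$$
If $s,t\in T$ and $|\tau(s)-\tau(t)|\le\delta$, then
$$0\le d(s,p^t(s))\le\langle e(s),q(s)-p^t(s)\rangle\le\gamma(s,t)+\delta.\tag{4.3}$$

Fix $0<\delta\le1/9$. Below, $C$ denotes constants independent of $\delta$. Split $T$ into at most $C/\delta$ measurable sets on which $\tau$ oscillates by at most $\delta$. Let $T'$ be one of them, let $Q=\overline{\operatorname{co}}\,q(T')\subset R\mathbf B$, and let $z=q+e$. By (4.3), $\langle e(s),z(s)-q'\rangle\ge1-\delta$ for $s\in T'$ and $q'\in Q$. Therefore
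$$1-\delta\le\operatorname{dist}(z(s),Q)\le1\qquad(s\in T').$$

Divide $\mathbf R^n$ into cubes of diameter $\sqrt\delta$. Those meeting $z(T')$ lie in
$$\{1-2\sqrt\delta\le\operatorname{dist}(\cdot,Q)\le1+\sqrt\delta\}.$$
By Steiner's formula and the inclusion $Q\subset R\mathbf B$, this set has volume at most $C\sqrt\delta$. So there are at most $C\delta^{(1-n)/2}$ such cubes. If $s,t\in T'$ and $z(s),z(t)$ lie in the same cube, then
$$\gamma(s,t)+\gamma(t,s)=\langle e(s)-e(t),q(s)-q(t)\rangle\le\tfrac14|z(s)-z(t)|^2\le\delta/4 .$$
Since $\gamma(t,s)\ge-\delta$, relation (4.3) gives $d(s,p^t(s))<3\delta$.

We have thus split $T$ into at most $C\delta^{-(n+1)/2}$ sets, within each of which every pair satisfies this last inequality. By the Cauchy–Schwarz inequality,
$$|\{(s,t)\in T^2:d(s,p^t(s))<3\delta\}|\ge C^{-1}|T|^2\delta^{(n+1)/2}.$$
Fubini's theorem now gives
$$\begin{aligned}
R|T|&\ge\int_T\int_TG(s,p^t(s))\,ds\,dt\\
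&\ge\int_0^\infty|\{(s,t)\in T^2:d(s,p^t(s))<c_0\rho(r)\}|\,dr\\
&\ge C^{-1}|T|^2\int_0^\infty\min\{c_0\rho(r)/3,\,1/9\}^{(n+1)/2}\,dr=\infty,
\end{aligned}$$
a contradiction. □

*Proof of Theorem 3.3.* We show that each $\zeta=(\eta,\xi)\in\Omega_0$ is localizing. Apply Lemma 4.3 to the sets $D(t)-\xi(t)$, with $c=c_{R+\|\xi\|_\infty}$.

Let $(x_j)$ be any minimizing sequence of $B_\zeta$, with associated functions $p_j$. By $(G_\rho)$, each limit furnished by Lemma 4.2 satisfies $G(t,p(t))\le\lambda(t)$, and so belongs to $\mathcal A$. This applies to every subsequence. Hence the uniform distance from $p_j$ to $\mathcal A$ tends to zero.

For almost every $t$, the set $\Pi(t)=\{p(t)+\xi(t):p\in\mathcal A\}$ is a compact subset of $\operatorname{int}D(t)$. By convexity and (3.2), for all sufficiently large $N$, depending on $t$,
$$|H(t,x,p')|\le N\qquad\text{for }|x|\le R,\quad p'\in\Pi(t)+(2/N)\mathbf B .$$
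Given $\delta>0$, a single $N$ works outside a set $E$ with $|E|\le\delta$. Neither $N$ nor $E$ depends on the sequence. For large $j$, (4.2) gives $|\dot x_j|\le2N^2+N\Delta_j$ outside $E$. This proves (3.4), and Proposition 3.5 applies. □

## 5. Lagrangians with an autonomous kinetic part

In this section
$$L(t,x,v)=\Lambda(x,v)+g(t,x),\tag{5.1}$$
where $g$ is real-valued and $\Lambda$ satisfies (3.1) with constants $k_R$. Then $H=h-g$, where $h$ is the Hamiltonian of $\Lambda$, and $D(t)=D$ is constant. Openness of $D$ is a dual form of the growth condition of [4] and [8].

**Theorem 5.1.** *Assume (H) and (5.1), with $D$ open, and let the problem be calm on an open set $\Omega$. For every $\zeta$ in a dense $G_\delta$ subset of $\Omega$, the functional $B_\zeta$ has a strong minimum, attained at a Lipschitzian arc.*

*Proof.* Let $U$ be an arbitrarily small open set as in Lemma 4.1. Choose $(\eta,\xi_0)\in U$ with $\xi_0$ simple, and $\varepsilon>0$ such that the closed $\varepsilon$-ball about this point lies in $U$.

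**Step 1: the perturbation.** Up to a null set, split $[a,b]$ into finitely many sets $T_i$ of positive measure, on each of which $\xi_0$ equals a constant $\xi_i$ and $\tau$ oscillates by at most $\varepsilon/4$. Take finitely many unit vectors $e_l$ with $\max_l\langle\nu,e_l\rangle\ge3/4$ for every unit $\nu$.

Choose distinct points $t_{il}\in T_i\cap(a,b)$ which are density points of $T_i$ and points of differentiability of $\tau$. For some $K_0$, we have $|\tau(t)-\tau(t_{il})|\le K_0|t-t_{il}|$ for all $t,i,l$. Take $K_1\ge2K_0$ so large that the intervals $|t-t_{il}|\le\varepsilon/K_1$ are disjoint. Define $\zeta=(\eta,\xi)\in U$ by
$$\xi(t)=\xi_i+\sum_l(\varepsilon-K_1|t-t_{il}|)_+\,e_l\qquad(t\in T_i).$$

For every $p\in\mathcal P$, the function $P=p+\xi$ satisfies
$$P(t)\in\operatorname{co}\{P(t_{il})\}_l\qquad(t\in T_i).\tag{5.2}$$
To see this, fix a unit $\nu$. We need an $l$ with $\langle\nu,P(t_{il})-P(t)\rangle\ge0$. If $\langle\nu,\xi(t)-\xi_i\rangle\le\varepsilon/2$, any $l$ with $\langle\nu,e_l\rangle\ge3/4$ will do. Otherwise $t$ lies in the interval about some $t_{il}$, and $\langle\nu,e_l\rangle>1/2$. Then
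$$\langle\nu,P(t_{il})-P(t)\rangle\ge(K_1/2-K_0)|t-t_{il}|\ge0 .$$

**Step 2: the vertices lie in $D$.** Let $(p,x,\lambda)$ be given by Lemma 4.2 for any sequence $\zeta_j\to\zeta$. Fix $t_0=t_{il}$ and put $I_m=(t_0+2^{-m-1},t_0+2^{-m})$. For large $m$, the set $T_i$ fills at least half of $I_m$. So we can choose $s_m\in T_i\cap I_m$ at which the conclusion of that lemma holds and
$$\lambda(s_m)\le2^{m+2}\int_{I_m}\lambda .$$
Also $|P(s_m)-P(t_0)|\le(K_0+K_1)2^{-m}$. The numbers $h_m=h(x(s_m),P(s_m))$ are finite. The maximum condition and (3.2) for $h$ give
$$\begin{aligned}
h_{m+1}&\le h(x(s_{m+1}),P(s_m))+\lambda(s_{m+1})|P(s_{m+1})-P(s_m)|\\
&\le h_m+C|x(s_{m+1})-x(s_m)|+C\int_{I_{m+1}}\lambda .
\end{aligned}$$
Thus $(h_m)$ is bounded above, and so is $h(0,P(s_m))$. By lower semicontinuity, $P(t_0)\in D$. By (5.2), the essential range of $P$ lies in a compact subset of $D$.

**Step 3: conclusion.** There is one compact subset of $D$ containing the essential range of $p'+\xi'$ whenever $p'$ comes from Lemma 4.1 for a point $\zeta'=(\eta',\xi')$ sufficiently near $\zeta$ and a sufficiently small error. Otherwise, since $D$ is open, Lemma 4.2 would give a limit contradicting Step 2.

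The bound (4.2) is unchanged when $(L,H)$ is replaced by $(\Lambda,h)$. It therefore holds almost everywhere, with a fixed $N$. Hence (3.4) holds with $E=\emptyset$ on a neighbourhood of $\zeta$, and so on a dense open subset of $\Omega$. Proposition 3.5 gives the strong minima. Applying (3.4) to a constant sequence shows that the minimizer has bounded derivative. □

## 6. Sharpness and applications

### 6.1. Proof of Theorem 3.4

The example reduces to a competition between sublinear diffusion and attraction. Energies of this type are studied in connection with reverse Hardy–Littlewood–Sobolev inequalities [3]. Here concentration must persist under all small bounded external potentials.

Let $[a,b]=[0,1]$. For a measurable $e:[0,1]\to[0,1]^{n-1}$, define
$$\Phi(t)=(1_{[t,1]},e(t))\in L^2(0,1)\times\mathbf R^{n-1},\qquad V(\delta)=\sup_\phi|\{t:\|\Phi(t)-\phi\|^2\le\delta\}| .$$
Since $\|\Phi(t)-\Phi(s)\|^2=|t-s|+|e(t)-e(s)|^2$, we have $V(\delta)\le4\delta$.

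**Lemma 6.1.** *If $\int\rho^{(n+1)/2}<\infty$, then $e$ can be chosen so that $\int_0^\infty V(\rho(r))\,dr<\infty$. If $\int\rho<\infty$, one may take $e=0$.*

*Proof.* The second assertion follows from $V(\delta)\le4\delta$ and covers $n=1$. For $n\ge2$, the numbers
$$a_m=2^{-(n+1)m}\,|\{r:4^{-m-1}<\rho(r)\le4^{-m}\}|,\qquad m\ge0,$$
have finite sum. Choose positive integers $N_1<N_2<\cdots$ with $\sum_{2m\ge N_j}a_m\le4^{-j}$. If $\sigma(m)$ counts the $N_j\le2m$, then $\sum a_m2^{\sigma(m)}<\infty$.

Let $b_k(t)$ be the $k$th binary digit of $t$, and put
$$e_l(t)=\sum_{i\ge1}2^{-i}\,b_{N_{(i-1)(n-1)+l}}(t),\qquad1\le l\le n-1 .$$
Prescribing the first $2m$ digits of $t$, and the digits $b_{N_j}$ for $j\le m(n-1)$, defines a set of measure at most $2^{-(n+1)m+\sigma(m)}$. On $\{\|\Phi-\phi\|^2\le4^{-m}\}$, the variable $t$ oscillates by at most $4\cdot4^{-m}$ and each $e_l$ by at most $2\cdot2^{-m}$. At most $6\cdot4^{n-1}$ prescriptions can therefore occur. Hence
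$$V(4^{-m})\le C\,2^{-(n+1)m+\sigma(m)}.$$
Since $\{\rho>1\}$ has finite measure, the result follows. □

**The problem.** Write $v=(v_1,v')\in\mathbf R\times\mathbf R^{n-1}$ and set
$$\|v\|_t=|v_1|+|v'-v_1e(t)|,\qquad K=2+\sqrt n,\qquad\gamma=\frac1{16K^2}.$$
Then $|v|/K\le\|v\|_t\le K|v|$. Let $\theta(r)=\varepsilon\int_0^r\rho(s/K)\,ds$. By Lemma 6.1 and dominated convergence, we can fix $\varepsilon>0$ so that
$$\theta'\le\frac12,\qquad\int_0^\infty V(4\theta'(r)/\gamma)\,dr<\frac12.\tag{6.1}$$
Define
$$L(t,x,v)=\|v\|_t-\theta(\|v\|_t)-\gamma\min\{x_1^2,1\}.$$
Let $\ell$ equal $-\gamma\min\{|x'(1)|^2,n\}$ if $x(0)=0$ and $x_1(1)=1$, and $+\infty$ otherwise. Let $\Omega=\{\|\zeta\|<1/(8K)\}$.

The function $F(r)=r-\theta(r)$ is convex, with $F'\ge1/2$ and $F'\to1$ at infinity. Thus $D(t)$ contains the open unit ball of the dual norm $\|\cdot\|_{t*}$. Relation (1.1) implies
$$\|p\|_{t*}\le F'(\|v\|_t)\le1-\varepsilon\rho(|v|),$$
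which proves $(G_\rho)$. Hypothesis (H) is clear.

On feasible arcs, the sum of the terms of $B_\zeta$ other than $\int F(\|\dot x\|_t)\,dt$ is $\frac14$-Lipschitzian for the norm $\int\|\dot x\|_t\,dt$. So $\inf B_\zeta$ is finite for $\zeta\in\Omega$. Since $L$ is Lipschitzian, the problem is calm on $\Omega$.

**Reduction to densities.** Suppose that $z$ minimizes $B_\zeta$ for some $\zeta\in\Omega$. Put $\lambda=\dot z_1$ and $\tilde\lambda=\lambda_+/\int\lambda_+$. Let $\tilde z$ be the feasible arc with velocity $\tilde\lambda\,(1,e)$. Since $\int\lambda_+\ge1$,
$$\|\dot z\|_t-\|\dot{\tilde z}\|_t=\|\dot z-\dot{\tilde z}\|_t .$$
It follows that $B_\zeta(z)-B_\zeta(\tilde z)\ge\frac14\int\|\dot z-\dot{\tilde z}\|_t\,dt$, so $z=\tilde z$. Consequently $\lambda$ minimizes
$$J(\lambda)=-\int\theta(\lambda)-\gamma\Big\|\int\lambda\Phi\Big\|^2-\int\lambda\,\langle\xi,(1,e)\rangle$$
among probability densities on $[0,1]$.

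For any other density $\lambda'$, expanding the square gives
$$0\le\int[\theta(\lambda)-\theta(\lambda')]+\int Y(\lambda'-\lambda)-\gamma\Big\|\int(\lambda'-\lambda)\Phi\Big\|^2,\tag{6.2}$$
where
$$Y(t)=-2\gamma\Big\langle\int\lambda\Phi,\Phi(t)\Big\rangle-\langle\xi(t),(1,e(t))\rangle+\text{const}.$$
Consider the variations $\lambda(1+s\psi)$, with $\psi$ bounded and $\int\lambda\psi=0$. They show that the constant can be chosen so that $Y=\theta'(\lambda)$ almost everywhere on $\{\lambda>0\}$.

**The contradiction.** Choose $N$ with $\int\min\{\lambda,N\}=1/2$. Put $\mu=(\lambda-N)_+$ and $\phi=2\int\mu\Phi$. For $0<r<N$, let $\pi$ be any probability density vanishing outside $\{\lambda>r\}$, and take $\lambda'=\lambda-\mu+\pi/2$ in (6.2).

The first integral is at most $\theta'(N)/2\le\theta'(r)/2$. The second is also at most $\theta'(r)/2$, since $0\le Y\le\theta'(r)$ on $\{\lambda>r\}$. Therefore
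$$\Big\|\int\pi\Phi-\phi\Big\|^2\le4\theta'(r)/\gamma .$$
As $\pi$ is arbitrary, $\|\Phi-\phi\|^2\le4\theta'(r)/\gamma$ almost everywhere on $\{\lambda>r\}$. By (6.1),
$$\frac12=\int_0^N|\{\lambda>r\}|\,dr\le\int_0^\infty V(4\theta'(r)/\gamma)\,dr<\frac12 .$$
This contradiction proves Theorem 3.4. □

**Remark 6.2.** If $\int\rho<\infty$, we may take $e=0$. The example is then autonomous. Since $\theta$ is bounded, $D$ is the closed dual unit ball. Thus openness cannot be dropped from Theorem 5.1, in any dimension.

### 6.2. A critical exponent

Consider the Lagrangians
$$L(t,x,v)=\|v\|_t-c(1+\|v\|_t)^\alpha+g(t,x,v),\qquad c>0,\quad0<\alpha<1.\tag{6.3}$$
Here $\|\cdot\|_t$ is a measurable family of norms, uniformly equivalent to the Euclidean norm. The function $g$ is bounded, measurable in $t$, and uniformly Lipschitzian in $(x,v)$. Let $\ell$ be proper, l.s.c. and bounded below, and suppose that it confines $x(a)$ to a bounded set.

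**Corollary 6.3.** *Fix $n$ and $\alpha$. Every problem of this class has a strong minimum after a generic sufficiently small linear perturbation if and only if*
$$\alpha\ge\frac{n-1}{n+1}.$$
*If the norm is independent of $t$ and $g=g(t,x)$, the conclusion holds for every $\alpha\in(0,1)$.*

*Proof.* Hypothesis (H) holds, and the problem is calm near $0$. If $\|p\|_{t*}=1-\delta$ with $\delta>0$, then
$$H(t,x,p)=c'\delta^{-\alpha/(1-\alpha)}+O(1)$$
uniformly, for some $c'>0$. For $\|p\|_{t*}\ge1$, we have $H=+\infty$.

Suppose that (1.1) holds and $\delta$ is small. Let $p'$ be the positive multiple of $p$ with dual norm $1-2\delta$. Then
$$\delta\|v\|_t\ge\langle p-p',v\rangle\ge H(t,x,p)-H(t,x,p')\ge c''\delta^{-\alpha/(1-\alpha)}$$
with $c''>0$. So $(G_\rho)$ holds with $\rho(r)=(1+r)^{\alpha-1}$. Condition (1.2) becomes $(1-\alpha)(n+1)\le2$, and Theorem 3.3 gives sufficiency.

For smaller $\alpha$, the construction of Subsection 6.1 with $\rho(r)=(1+Kr)^{\alpha-1}$ has the form (6.3). The last assertion follows from Theorem 5.1. □

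### 6.3. The role of calmness

The following example shows that calmness cannot be replaced by finiteness of the values in Theorem 3.3 or Theorem 5.1.

**Example.** Let $n=2$ and consider
$$\min\ 3|x_2(1)|^{1/4}-\int_0^1\sqrt{\dot x_1}\,dt$$
subject to
$$\dot x_1\ge0,\qquad\dot x_2=x_1(1-x_1),\qquad x(0)=0,\qquad x_1(1)=1 .$$
The Lagrangian is autonomous and satisfies (H), and $D=\{p_1<0\}$ is open. The maximum condition gives $|p_1|=1/(2\sqrt{v_1})$. So $(G_\rho)$ holds with $\rho(r)=(1+r)^{-1/2}$, which satisfies (1.2).

For a feasible arc, $\lambda=\dot x_1$ is a probability density, and
$$W:=x_2(1)=\frac12\iint|t-s|\lambda(t)\lambda(s)\,dt\,ds\in(0,1/4].$$
There is $t_0\in[0,1]$ with $\int|t-t_0|\lambda\le2W$. The inequalities of Cauchy–Schwarz and Jensen give
$$\int\sqrt\lambda\le\Big(\int|t-t_0|^{1/2}\lambda\Big)^{1/2}\Big(\int_0^1|t-t_0|^{-1/2}\,dt\Big)^{1/2}\le2W^{1/4}.$$
Hence, for $\|\zeta\|<1$,
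$$B_\zeta(x)\ge W^{1/4}-W-\operatorname{ess\,sup}\xi_1>-\operatorname{ess\,sup}\xi_1 .$$
On the other hand, take densities supported in sets of vanishing diameter on which $\xi_1$ approaches its essential supremum. Then $W\to0$ and $B_\zeta(x)\to-\operatorname{ess\,sup}\xi_1$. Thus, for every $\|\zeta\|<1$, the infimum is finite and is not attained.
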